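\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Spurious Almost Dominance: Probability and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost dominance ranks two income distributions when a violation coefficient is small. This paper determines how often sampling noise alone produces such a ranking. For two samples of size $n$ from one distribution with regularly varying tails, we find the exact exponent of the probability that the $m$th-degree coefficient is at most $\eps$. The result holds jointly in $n$, $m$, and $\eps$, and covers Lorenz dominance, upward and downward Lorenz dominance, and upward inverse stochastic dominance. The probability vanishes if and only if $m/n\to0$ and $\eps^{1/m}\to0$. For the upward criteria of growing degree and a density that is positive at zero, it is $\max\{\eps^{1/m},m/n\}^{3/16+o(1)}$. The exponents are unchanged under local alternatives in which the opposite dominance is true. Bootstrap confidence intervals inherit the problem. When enough degrees are examined, they certify each of the two opposite rankings with probability arbitrarily close to one.
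\end{abstract}

\section{Introduction}

Let $F_1$ and $F_2$ be the income distributions of two populations. Following Atkinson (1970), $F_1$ is regarded as more equal when its Lorenz curve is nowhere below that of $F_2$. Lorenz curves often cross, and there are two standard ways to obtain a ranking when they do. The first is to integrate the curves repeatedly. This gives the $m$th-degree upward and downward dominances of Aaberge (2009) and Aaberge et al.\ (2021). The second is to tolerate a violation that accounts for at most a fraction $\eps$ of the area between the curves. This gives the almost dominances of Leshno and Levy (2002) and Zheng (2018).

Song and Sun (2023) combine the two relaxations. They estimate the violated fraction, called the \emph{dominance coefficient}, at each degree, and construct bootstrap confidence intervals for it. Ba\'illo et al.\ (2024) develop related tests. The coverage result of Song and Sun (2023) concerns a fixed degree and a fixed pair of distributions whose coefficient lies strictly between zero and one. Their application, however, produces estimates as small as $3\times10^{-8}$. To interpret such a number, one needs to know how often it would arise if there were no difference to detect. More generally, one needs to know how much of the ranking power gained by raising $m$ or $\eps$ is a power to rank noise.

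We answer this question for all $n$, $m$, and $\eps$ together. Proposition \ref{prop.main} shows that the three enter through a single number $N$ for each tail that the criterion examines. Roughly, $N$ is the smaller of $\eps^{-1/m}$ and $n/m$. Each such tail contributes a factor $N^{-\theta+o(1)}$ to the probability of a spurious ranking, where $\theta\le1/2$ is the persistence exponent of an explicit Gaussian process. The resulting powers of $\eps$ are very small. For third-degree upward inverse stochastic dominance, the power is at most $1/7$ for every distribution that we consider. Proposition \ref{prop.threshold} gives the necessary and sufficient condition for spurious rankings to disappear, and Proposition \ref{prop.boot} shows that a narrow bootstrap interval does not exclude them.

The closest earlier results concern exact dominance of the lowest degree. One sample first-degree dominates another from the same continuous distribution with probability $1/(n+1)$; see Chung and Feller (1949). For exponential incomes, Lorenz dominance is majorization between random points of the simplex. Cunden et al.\ (2021) relate that event to persistence and estimate its exponent numerically as about $0.41$. Jain et al.\ (2024) prove the upper bound $O((n/\log n)^{-1/16})$. In our notation these two papers treat one distribution with $m=1$ and $\eps=0$. Our subject is the dependence on the tolerance and the degree. On the statistical side, Davidson and Duclos (2013) explain why the tails obstruct the confirmation of exact dominance, and Dufour (1997) shows that conventional intervals for ratios fail near a zero denominator. Neither determines the rates studied here.

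We build on the persistence results of Sinai (1992), Dembo et al.\ (2002), and Aurzada and Dereich (2013). The combination of strong approximation, positive association, and Gaussian shifts comes from that literature, and Lemma \ref{lemma.gauss} is related to the continuity results of Li and Shao (2005) and Dembo and Mukherjee (2015). The additional difficulties are that only an area ratio is constrained, that the degree may diverge, and that the sample mean links the two tails and has only a few finite moments.

Section \ref{sec.main} states the results. Section \ref{sec.examples} gives examples and returns to the empirical application. Section \ref{sec.conclusion} concludes. All proofs are in Appendix \ref{sec.proofs}.

\textbf{Notation:} We write $x_\pm=\max\{\pm x,0\}$, $\|\cdot\|_1$ for the norm of $L^1[0,1]$, and $I^kf(p)=\int_0^p(p-t)^{k-1}f(t)\dd t/(k-1)!$ for the $k$-fold integral. A positive function $f$ is regularly varying at zero with index $r$ if $f(ut)/f(t)\to u^r$ as $t\downarrow0$ for every $u>0$. The uniform convergence theorem, Potter's bounds, and Karamata's theorem are as in Bingham et al.\ (1987, Chapter 1). Positive constants $c$ and $C$ may change from line to line.

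\section{Spurious Almost Dominance}\label{sec.main}

Let $F$ be a distribution with quantile function $Q$, and let $q=Q'$. We call the bottom of the distribution \emph{end $0$} and the top \emph{end $1$}.

\begin{assumption}\label{ass.F}
$F(0)=0$, and $F$ has a continuous positive density on $(0,\infty)$. The functions $q(t)$ and $q(1-t)$ are regularly varying at $t=0$ with indices $\xi_0-1$ and $\xi_1-1$, where $\xi_1>-1/2$.
\end{assumption}

Necessarily $\xi_0\ge0\ge\xi_1$. The restriction on $\xi_1$ says that $F$ has a finite moment of some order above two. The double Pareto distribution $\mathrm{dP}(a,\beta)$, whose density is proportional to $\min\{x^{\beta-1},x^{-a-1}\}$, has $(\xi_0,\xi_1)=(1/\beta,-1/a)$. Every lognormal distribution has $(0,0)$. A density with a finite positive limit at zero has $\xi_0=1$.

\begin{assumption}\label{ass.data}
Two independent iid samples of size $n$ are drawn from $F_1$ and $F_2$, where $F_2=F$ and $\mathrm{d}F_1=(1+h/\sqrt n)\dd F$. The function $h$ is bounded, vanishes outside a compact subset of $(0,\infty)$, and satisfies $\int h\dd F=0$.
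\end{assumption}

The leading case is $h=0$. We may also choose $h$ so that $F_1$ is a mean-preserving spread of $F_2$. Then $F_2$ dominates $F_1$ under every criterion below, and the population coefficient equals one.

Let $\hat Q_j$ and $\hat\mu_j$ be the quantile function and the mean of sample $j$. We consider four criteria. Each has a difference function $\hat\phi$, a number $k$ of integrations, and a set $\mathcal A$ of \emph{active} ends.
\begin{center}
\begin{tabular}{llcc}
\toprule
Criterion & $\hat\phi$ & $k$ & $\mathcal A$\\
\midrule
Lorenz, $m=1$ & $I^1[\hat Q_2/\hat\mu_2-\hat Q_1/\hat\mu_1]$ & $1$ & $\{0,1\}$\\
Upward Lorenz, $m\ge2$ & $I^m[\hat Q_2/\hat\mu_2-\hat Q_1/\hat\mu_1]$ & $m$ & $\{0\}$\\
Downward Lorenz, $m\ge2$ & $I^m[(\hat Q_1/\hat\mu_1-\hat Q_2/\hat\mu_2)(1-\cdot)]$ & $m$ & $\{1\}$\\
Upward inverse stochastic, $m\ge2$ & $I^{m-1}[\hat Q_2-\hat Q_1]$ & $m-1$ & $\{0\}$\\
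\bottomrule
\end{tabular}
\end{center}
The last criterion with $m=2$ is generalized Lorenz dominance.

\begin{definition}
The \emph{sample dominance coefficient} is $\hat c_m=\int_0^1\hat\phi_+\big/\int_0^1|\hat\phi|$.
\end{definition}

This is the estimator of Song and Sun (2023). For $\eps<1/2$, the first sample $\eps$-almost dominates the second when $\hat c_m\le\eps$. Exact dominance is the case $\eps=0$.

\subsection{Persistence Exponents}

For $u\ge0$, let $\psi_k(u)=(1-u/k)^{k-1}1\{u\le k\}$ and $\psi_\infty(u)=e^{-u}$. Let $W$ be a Brownian motion.

\begin{definition}\label{def.theta}
For $k\in\{1,2,\ldots,\infty\}$ and $\xi>-1/2$, the exponent $\theta_k(\xi)$ is defined by
\[
\PP\Big(\int_0^\infty\psi_k(t/\sigma)\,t^{\xi-1}W(t)\dd t\ge0\text{ for all }\sigma\in[1,S]\Big)=S^{-\theta_k(\xi)+o(1)},\quad S\to\infty .
\]
\end{definition}

\begin{lemma}\label{lemma.theta}
The exponent $\theta_k(\xi)$ exists. It is nondecreasing in $\xi$ and nonincreasing in $k$, and it converges to $\theta_\infty(\xi)$ as $k\to\infty$. Moreover,
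\[
0<\theta_\infty(\xi)\le\theta_k(\xi)\le\min\{\tfrac12,\xi+\tfrac12\},\qquad
\theta_1(\xi)=(1+2\xi)\,\theta_1\Big(\frac{-\xi}{1+2\xi}\Big),
\]
and $\theta_1(1)=1/4$, $\theta_1(-1/3)=1/12$, $\theta_\infty(1)=3/16$.
\end{lemma}

For $\xi=1$, existence and monotonicity in $k$ are shown by Aurzada and Dereich (2013). The value $1/4$ is the known exponent of integrated Brownian motion (Sinai, 1992). The value $3/16$ is that of the random polynomial process of Dembo et al.\ (2002), computed by Poplavskyi and Schehr (2018) and FitzGerald et al.\ (2022).

\subsection{Asymptotic Analysis}

The degree $m$ and the tolerance $\eps\in[0,1/2)$ may depend on $n$ in any way. With $b_i=\xi_i+1/2$, define
\[
N_i=\min\big\{\eps^{-1/(k+b_i)},\ n/k\big\},\quad i\in\mathcal A,
\]
where $N_i=n/k$ if $\eps=0$. The following proposition is the main result.

\begin{proposition}\label{prop.main}
Suppose that Assumptions \ref{ass.F} and \ref{ass.data} hold. For each of the four criteria, and along every sequence $(n,m,\eps)$ with $m/n\to0$ and $\eps^{1/m}\to0$,
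\begin{equation}\label{eq.main}
\PP(\hat c_m\le\eps)=\prod_{i\in\mathcal A}N_i^{-\theta_k(\xi_i)+o(1)}.
\end{equation}
\end{proposition}

The formula has a simple interpretation. Near an active end, $\hat\phi$ changes sign at a constant rate on a logarithmic scale. A violation within distance $p$ of that end contributes only about $p^{k+b_i}$ to the coefficient, so it is tolerated once $p<\eps^{1/(k+b_i)}$. Below $p=k/n$, the curve depends on a bounded number of observations and stops oscillating. Hence the sign must be maintained only down to $p=1/N_i$.

For fixed $m$, if $n\to\infty$ first and then $\eps\to0$, the probability in \eqref{eq.main} becomes $\eps^{\gamma+o(1)}$, where
\begin{equation}\label{eq.gamma}
\gamma=\sum_{i\in\mathcal A}\frac{\theta_k(\xi_i)}{k+\xi_i+1/2}.
\end{equation}
The next proposition shows that \eqref{eq.main} covers every sequence along which the probability vanishes. It also treats the remaining criterion of Aaberge et al.\ (2021), downward inverse stochastic dominance. At degree three this requires $\int_p^1I^1[\hat Q_1-\hat Q_2]\ge0$ for all $p$, and higher degrees are weaker.

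\begin{proposition}\label{prop.threshold}
Suppose that Assumptions \ref{ass.F} and \ref{ass.data} hold, and let $n\to\infty$. For each of the four criteria, $\PP(\hat c_m\le\eps)\to0$ if and only if $m/n\to0$ and $\eps^{1/m}\to0$. The probability of exact downward inverse stochastic dominance is bounded away from zero for large $n$, uniformly in $m\ge3$.
\end{proposition}

Thus, coefficients of different degrees should not be compared with a common tolerance. To keep the same protection against noise, the tolerance has to decrease geometrically in the degree.

\subsection{Bootstrap Confidence Interval}

One may hope that spuriously small coefficients come with wide confidence intervals. We examine the interval of Song and Sun (2023). Let $G=\sqrt{n/2}\,\hat\phi$ and $G^*=\sqrt{n/2}\,(\hat\phi^*-\hat\phi)$, where $\hat\phi^*$ is computed from independent bootstrap resamples. Let $B_\pm=\{p:\pm G(p)>\nu_n(p)\}$, and let $B_0$ be the rest of $[0,1]$. The threshold $\nu_n$ is a tuning constant times a standard error that is trimmed away from zero. We assume only that $\nu_n\ge\nu$ for a constant $\nu>0$. This allows both divergent and fixed tuning constants. The upper endpoint of the $1-\alpha$ interval, denoted by $\bar c_m$, is $\hat c_m$ minus the bootstrap $\alpha/2$ quantile of
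\begin{equation}\label{eq.boot}
\frac{(1-\hat c_m)A_+-\hat c_mA_-}{\|G\|_1},\qquad A_\pm=\pm\int_{B_\pm}G^*+\int_{B_0}G^*_\pm .
\end{equation}
The interval \emph{certifies} $\eps$-almost dominance of $F_1$ over $F_2$ when $\bar c_m\le\eps$. Let $\bar c'_m$ be the upper endpoint with the two samples exchanged.

\begin{proposition}\label{prop.boot}
Suppose that Assumptions \ref{ass.F} and \ref{ass.data} hold, and fix any $\alpha\in(0,1/2)$.
\begin{enumerate}
\item[(i)] For each of the four criteria and each fixed $m$, $\liminf_n\PP(\bar c_m\le\eps)\ge\eps^{\gamma+o(1)}$ as $\eps\downarrow0$.
\item[(ii)] For each of the three higher-degree criteria and every $\eps>0$,
\[
\liminf_{m\to\infty}\,\liminf_{n\to\infty}\PP(\bar c_m\le\eps)\ge\tfrac12,\qquad
\lim_{M\to\infty}\liminf_{n\to\infty}\PP\Big(\min_{m\le M}\bar c_m\le\eps\text{ and }\min_{m\le M}\bar c'_m\le\eps\Big)=1 .
\]
\end{enumerate}
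\end{proposition}

\begin{remark}
Proposition \ref{prop.boot} does not contradict the pointwise coverage result of Song and Sun (2023), who caution that it need not be uniform. It shows how large the failure is: it occurs at every nominal level, and even when the true coefficient is one. Guo et al.\ (2013) show by example that almost stochastic dominance need not pass from one degree to the next. By part (ii), for the criteria considered here, reversals across degrees are the typical outcome when the populations are close.
\end{remark}

\section{Examples and Empirical Implications}\label{sec.examples}

Lemma \ref{lemma.theta} makes \eqref{eq.main} explicit in several cases. In the table, the logarithm of $\PP(\hat c_m\le\eps)$ is asymptotic to the logarithm of the stated rate.
\begin{center}
\begin{tabular}{lll}
\toprule
Criterion & Distribution & Rate\\
\midrule
Generalized Lorenz & $\xi_0=1$ & $\max\{\eps^{1/10},n^{-1/4}\}$\\
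Lorenz & $\mathrm{dP}(3,1)$ & $\max\{\eps^{1/10},n^{-1/4}\}\cdot\max\{\eps^{1/14},n^{-1/12}\}$\\
Either upward criterion, $m\to\infty$ & $\xi_0=1$ & $\max\{\eps^{1/m},m/n\}^{3/16}$\\
\bottomrule
\end{tabular}
\end{center}

Song and Sun (2023) report third-degree upward inverse stochastic dominance coefficients for the United Kingdom that range from about $3\times10^{-8}$ to $10^{-2}$. For this criterion, $\gamma=\theta_2(\xi_0)/(\xi_0+5/2)$. Lemma \ref{lemma.theta} gives $\gamma\le1/10$ when $\xi_0\le1$ and $\gamma\le1/7$ otherwise. When $\xi_0=1$, it gives $3/56\le\gamma\le1/14$. For a sense of scale, $(10^{-7})^{1/7}=0.1$ and $(10^{-7})^{1/14}\approx0.32$.

These numbers are not $p$-values, because they omit the $o(1)$ term and the survey design. Nor do they suggest that the reported rankings are false. They indicate that the evidence for a ranking has to come from the size of the difference between the curves relative to its sampling error. A very small coefficient and a narrow interval add much less than they appear to.

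\section{Conclusion}\label{sec.conclusion}

We have found the exponent of the probability of spurious almost dominance, jointly in the sample size, the degree, and the tolerance. It is determined by the tail indices and a family of Gaussian persistence exponents. It yields an exact condition for spurious rankings to disappear, and the bootstrap intervals that we study do not remove them.

The results identify exponents but not multiplicative constants, and we have closed forms for $\theta_k(\xi)$ only in special cases. Unequal sample sizes, matched pairs, and infinite variance are not covered.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aaberge, R. (2009). Ranking intersecting Lorenz curves. \emph{Social Choice and Welfare} 33.\par
Aaberge, R., Havnes, T., and Mogstad, M. (2021). Ranking intersecting distribution functions. \emph{Journal of Applied Econometrics} 36.\par
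Atkinson, A. B. (1970). On the measurement of inequality. \emph{Journal of Economic Theory} 2.\par
Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Annales de l'IHP Probabilit\'es et Statistiques} 49.\par
Ba\'illo, A., C\'arcamo, J., and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.\par
Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.\par
Chung, K. L. and Feller, W. (1949). On fluctuations in coin-tossing. \emph{PNAS} 35.\par
Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L., and Mason, D. M. (1986). Weighted empirical and quantile processes. \emph{Annals of Probability} 14.\par
Cunden, F. D., Facchi, P., Florio, G., and Gramegna, G. (2021). Generic aspects of the resource theory of quantum coherence. \emph{Physical Review A} 103.\par
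Davidson, R. and Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. \emph{Econometric Reviews} 32.\par
Dembo, A. and Mukherjee, S. (2015). No zero-crossings for random polynomials and the heat equation. \emph{Annals of Probability} 43.\par
Dembo, A., Poonen, B., Shao, Q.-M., and Zeitouni, O. (2002). Random polynomials having few or no real zeros. \emph{Journal of the American Mathematical Society} 15.\par
Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65.\par
FitzGerald, W., Tribe, R., and Zaboronski, O. (2022). Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. \emph{Annals of Probability} 50.\par
Guo, X., Zhu, X., Wong, W.-K., and Zhu, L. (2013). A note on almost stochastic dominance. \emph{Economics Letters} 121.\par
Jain, V., Kwan, M., and Michelen, M. (2024). Entangled states are typically incomparable. arXiv:2406.03335.\par
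Leshno, M. and Levy, H. (2002). Preferred by ``all'' and preferred by ``most'' decision makers: Almost stochastic dominance. \emph{Management Science} 48.\par
Li, W. V. and Shao, Q.-M. (2005). Recent developments on lower tail probabilities for Gaussian processes. \emph{Cosmos} 1.\par
Pitt, L. D. (1982). Positively correlated normal variables are associated. \emph{Annals of Probability} 10.\par
Poplavskyi, M. and Schehr, G. (2018). Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. \emph{Physical Review Letters} 121.\par
Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk. \emph{Theoretical and Mathematical Physics} 90.\par
Song, X. and Sun, Z. (2023). Almost dominance: Inference and application. arXiv:2312.02288.\par
Sun, Z. and Beare, B. K. (2021). Improved nonparametric bootstrap tests of Lorenz dominance. \emph{Journal of Business \& Economic Statistics} 39.\par
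Zheng, B. (2018). Almost Lorenz dominance. \emph{Social Choice and Welfare} 51.\par
\endgroup

\appendix
\section{Proofs}\label{sec.proofs}

\subsection{Proofs for Section 2.1}

We use three standard facts about Gaussian processes.
\begin{enumerate}
\item[(G1)] If all covariances are nonnegative, increasing events are positively correlated (Pitt, 1982).
\item[(G2)] A shift of Cameron--Martin norm $r$ changes the logarithm of a probability $P>0$ by at most $r\sqrt{2\log(1/P)}+r^2/2$ (Aurzada and Dereich, 2013, Proposition 3.1).
\item[(G3)] A functional that is $L$-Lipschitz in the Cameron--Martin norm deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2L^2)}$. For a stationary process with bounded spectral density, $L=O(1)$ for the $L^2[0,T]$ norm, and $L=O(\sqrt T)$ for the integrals over $[0,T]$ of the absolute value and of the negative part.
\end{enumerate}
An event is \emph{negligible on scale $T$} if its probability is $O(e^{-MT})$ for every $M$.

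Let $Z^0$ be the stationary Ornstein--Uhlenbeck (OU) process with covariance $e^{-|x|/2}$. Fix $k\le\infty$ and $\xi>-1/2$, and put
\[
b=\xi+\tfrac12,\qquad K(y)=be^{-by}\psi_k(e^{-y}),\qquad Y(x)=\int_{\mathbb R}K(y-x)Z^0(y)\dd y .
\]
The kernel $K$ has bounded variation, is positive on $(0,\infty)$, and is at most $Ce^{-b|y|}$. Under the substitution $W(e^{-y})=e^{-y/2}Z^0(y)$, the integral in Definition \ref{def.theta} is a positive multiple of $Y(-\log\sigma)$. Let $P_T(\beta)=\PP(Y\ge\beta\text{ on }[0,T])$. By (G1), $P_T(0)$ is supermultiplicative in $T$, and it is positive by path continuity. Hence $\theta=\theta_k(\xi)$ exists and is finite. The function $y\mapsto e^{-\mathrm{dist}(y,[0,T])/2}$ has Cameron--Martin norm $O(\sqrt T)$ for $Z^0$, and adding it to $Z^0$ raises $Y$ by at least $c$ on $[0,T]$. So (G2) gives
\begin{equation}\label{eq.level}
P_T(\beta_T)=e^{-\theta T+o(T)}\quad\text{whenever }\beta_T\to0 .
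\end{equation}

\begin{lemma}\label{lemma.gauss}
Consider any sequence along which the integer $T\to\infty$, $\eta\downarrow0$, and $z=o(T)$. Let $Z$ be the OU process started from $Z(0)=z$. Let $\cK f(x)=\int_0^TK_T(x,y)f(y)\dd y$, where
\begin{equation}\label{eq.kernel}
K_T\ge0,\qquad|K_T(x,y)-K(y-x)|\le\eta e^{-b|x-y|/2}\quad\text{on }[0,T]^2 .
\end{equation}
\begin{enumerate}
\item[(a)] The probability that $\int_0^{T-1}(\cK Z)_-\le\eta\int_0^T(1+|Z|)$ is at most $e^{-\theta T+o(T)}$.
\item[(b)] If $z\ge2$, then with probability at least $e^{-\theta T+o(T)}$,
\[
\cK(Z-\eta|Z|-\eta)\ge\eta\text{ on }[0,T-1]\quad\text{and}\quad Z\ge1\text{ on }[0,\sqrt T]\cup[T-\sqrt T,T].
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma.gauss}]
Realize $Z(x)=Z^0(x)+(z-Z^0(0))e^{-x/2}$. Call the intervals $[j,j+1]$, $0\le j<T$, blocks. For $f=Z$ and for $f=Z-\eta|Z|-\eta$,
\begin{align*}
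\Delta:=\sum_{j<T}\sup_{[j,j+1]}|\cK f-Y|\le{}&C\eta\int_0^T(1+|Z^0|)+C|z-Z^0(0)|\\
&+C\int_{\mathbb R\setminus[0,T]}e^{-b\,\mathrm{dist}(y,[0,T])/2}|Z^0(y)|\dd y .
\end{align*}
By (G3), outside a negligible event the first integral is at most $\eta^{-1/2}T$, and the last two terms are at most $C|z|+T^{2/3}$. Thus $\Delta$ and $\eta\int_0^T(1+|Z|)$ have deterministic bounds of order $o(T)$.

(a) On the stated event we obtain $\int_0^{T-1}Y_-=o(T)$. Since $K$ has bounded variation, $Y$ has a derivative with bounded and integrable spectral density. Averaging over subintervals of length $r\le1$ and applying the Cauchy--Schwarz inequality gives
\[
\sum_{j<T-1}\sup_{[j,j+1]}Y_-\le r^{-1}\int_0^{T-1}Y_-+\sqrt{rT}\,\|Y'\|_{L^2[0,T]} .
\]
Let $r\to0$ slowly. Outside a negligible event $\|Y'\|_{L^2[0,T]}\le r^{-1/4}\sqrt T$, so the sum is $o(T)$. Hence, for a deterministic $\beta\downarrow0$, we have $Y\ge-\beta$ on all but at most $\beta T$ blocks. There are $e^{o(T)}$ choices for the exceptional blocks. For each choice, (G1) bounds the probability that $Y\ge-\beta$ on the other blocks by $P_T(-\beta)P_1(0)^{-\beta T}$. Now apply \eqref{eq.level}.

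(b) Take $f=Z-\eta|Z|-\eta$ and $E_j=\{\cK f\ge\eta\text{ on }[j,j+1]\}$ for $j\le T-2$. These events are increasing in $Z$, whose covariances are nonnegative. Choose $C_1$ so that $\int_0^Te^{-b|y-j|/2}Z_-(y)\dd y\le C_1$ with probability at least $1/2$ for every $j$. For a large constant $C_2$, this event and $\{Z\ge C_2\text{ on }[j+3/2,j+2]\}$ together imply $E_j$. So (G1) gives $\PP(E_j)\ge c$ uniformly. The events $\{Z\ge1\text{ on }[j,j+1]\}$ also have probability at least $c$.

Choose $\beta\downarrow0$ with $\beta\ge\eta$ and $\Delta\le\beta^2T$. If $Y\ge2\beta$ on $[0,T]$, then at most $\beta T$ of the $E_j$ fail. By \eqref{eq.level} and the count in (a), there is a deterministic set of at most $\beta T$ indices such that all the other $E_j$ hold with probability at least $e^{-\theta T+o(T)}$. By (G1), imposing the omitted $E_j$, and imposing $Z\ge1$ on $O(\sqrt T)$ blocks, costs a factor $c^{o(T)}$.
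\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma.theta}]
Existence was shown above. The variable $\int_0^TY_-$ has mean $cT$, so (G3) gives $\theta>0$.

For finite $k$, the beta integral shows that the spectral density of $Y$ is proportional to $\prod_r(\lambda^2+r^2)^{-1}$, where $r$ runs over the rates $1/2,b,b+1,\ldots,b+k-1$. Up to scale, the law of $Y$ is therefore symmetric in these rates. Adding a rate convolves the process with an exponential density. Lowering a rate from $r$ to $r'$ convolves it with a point mass plus a positive multiple of an exponential density, because $(s+r)/(s+r')=1+(r-r')/(s+r')$.

Neither operation increases the exponent. Indeed, outside a negligible event the original process is bounded in absolute value by $T+y$ at each time $T+y$, $y\ge0$. If it is also nonnegative on $[0,T]$, the convolved process exceeds $-1/T$ on $[0,T-\sqrt T]$, and \eqref{eq.level} applies. This proves both monotonicity claims for finite $k$. An OU process with covariance $e^{-r|x|}$ stays nonnegative on $[0,T]$ with probability $\pi^{-1}\arcsin e^{-rT}$. Starting from $r=1/2$ or from $r=b$ gives $\theta\le\min\{1/2,b\}$.

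By Lemma \ref{lemma.gauss} with $z=2$, the event $\{\cK Z\ge0\text{ on }[0,T-1]\}$ has probability $e^{-\theta T+o(T)}$. Write $K^{(k)}$ for the kernel of order $k$ and take $K_T(x,y)=K^{(k)}(y-x)$. Choose $T_k\ge k$ so that the exponential rate of this probability at $T_k$ is within $1/k$ of $\theta_k(\xi)$. Since $\sup_ye^{b|y|/2}|K^{(k)}(y)-K^{(\infty)}(y)|\to0$, the lemma also applies along this sequence with $K=K^{(\infty)}$. Hence $\theta_k(\xi)\to\theta_\infty(\xi)$, and the inequalities pass to the limit.

For $k=1$, rescaling time by $2b$ turns the rates $(1/2,b)$ into $(1/(4b),1/2)$. This gives the stated identity. For $\xi=1$, the case $k=1$ is integrated Brownian motion, with exponent $1/4$. In the case $k=\infty$, integration by parts shows that $Y$ has correlation $1/\cosh(x/2)$, whose exponent is $3/16$. These are the published values cited after the lemma. Finally, $\theta_1(-1/3)=\theta_1(1)/3$.
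\end{proof}

\subsection{Proofs for Section 2.2}

\begin{proof}[Proof of Proposition \ref{prop.main}]
\emph{Step 1: Reductions.} Under $h=0$, the likelihood ratio $\prod_j(1+h(X_j)/\sqrt n)$ of the first sample has bounded moments of every real order. By H\"older's inequality, for each $r>1$, the probability of any event under either law is at most $C_r$ times its probability under the other raised to the power $1-1/r$. So we may take $h=0$. Passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. Accordingly, let $\theta_i$ be $\theta_k(\xi_i)$ or $\theta_\infty(\xi_i)$.

We use only the following properties of $Q$. It has constant sign, $q$ is positive and continuous, and at end $i$ the functions $q$ and $|Q|$ are regularly varying with indices $\xi_i-1$ and $\xi_i>-1/2$. The claim about $|Q|$ follows from Karamata's theorem. These properties are preserved when all observations are negated, which exchanges the ends and turns downward Lorenz dominance into upward Lorenz dominance. Thus we may assume that end $0$ is active. Statements about an active end are written for end $0$, without a subscript. For Lorenz dominance they also apply to end $1$, because negation only replaces $\hat\phi(p)$ by $\hat\phi(1-p)$.

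Let $\rho=\hat\mu_1/\hat\mu_2$ for the Lorenz criteria and $\rho=1$ for inverse stochastic dominance. Put
\begin{gather*}
D=\sqrt{n/2}\,(\hat Q_1-\hat Q_2),\qquad\kappa=\sqrt{n/2}\,(\rho-1),\qquad D_\rho=D-\kappa\hat Q_2,\\
Jf(\sigma)=\int_0^1\psi_k(t/\sigma)f(t)\dd t,\qquad g(p)=(k-1)!\,I^kD_\rho(p)=p^{k-1}JD_\rho(p/k).
\end{gather*}
Then $\hat c_m=\int g_-/\|g\|_1$, and $\kappa$ equals $\int_0^1D/\hat\mu_2$ or zero. For negated observations these formulas define the criterion; equivalently, the curves are normalized by $|\hat\mu_j|$. The function $\psi_k$ is nonincreasing, and
\[
\psi_k(u)\le\min\{1,e^{1-u/2}\},\qquad\psi_k(1/2)\ge1/2,\qquad\psi_k(u+u')\le\psi_k(u)\psi_k(u').
\]
Let $\omega(t)=q(t)\sqrt{t(1-t)}$, $v(\sigma)=\int_0^\sigma\omega$, and $v_*=v(1/k)$. Then $v(1)<\infty$, and $v$ is regularly varying with index $b$, with $bv(t)\sim t\omega(t)$. Potter's bounds give, for $\sigma\in(0,1]$ and $r\in[0,1]$,
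\begin{equation}\label{eq.rv}
|Q(t)|\le C\{t(1-t)\}^{2/5}\omega(t),\qquad\int_0^1e^{-t/(6\sigma)}(t/\sigma)^r\omega(t)\dd t\le Cv(\sigma).
\end{equation}
They also give $C_\beta^{-1}p^{b+\beta}\le v(p\sigma)/v(\sigma)\le C_\beta p^{b-\beta}$ for $p,\sigma\in(0,1]$ and every $\beta>0$.

Let $\ell=\log N_0\to\infty$. For Lorenz dominance, $\log N_1\asymp\ell$. From now on, negligible means negligible on scale $\ell$. Fix a small $\delta>0$. We prove \eqref{eq.main} up to factors $e^{C\delta\ell+o(\ell)}$ with $C$ independent of $\delta$, which suffices. For an active end, put
\begin{equation}\label{eq.a}
a_i=\max\big\{\eps^{(1+\delta)/(k+b_i)},\ (k/n)^{1-\delta}\big\},\qquad s_i=\lceil na_i/k\rceil/n .
\end{equation}
Then $N_i^{-1-\delta}\le a_i\le N_i^{-1+\delta}$. If end $1$ is inactive, put $a_1=e^{-\delta\ell}$ and $s_1=\lceil na_1\rceil/n$. In all cases $ns_i\ge e^{c\delta\ell}$. We call the ranks in $\mathcal C=(s_0,1-s_1]$ central and the others extreme.

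\medskip\noindent\emph{Step 2: Central ranks.} Write $\hat Q_j=Q\circ U_j$, where $U_j$ is a uniform empirical quantile function. By Cs\"org\H{o} et al.\ (1986, Theorem 1.1), we may construct independent Brownian bridges $\mathcal B_j$ such that
\[
\PP\Big(\sup_{t\le d/n}|\sqrt n(U_j(t)-t)-\mathcal B_j(t)|>\frac{C\log d+x}{\sqrt n}\Big)\le Ce^{-cx}
\]
for $C\le d\le n$ and $0\le x\le\sqrt d$, and likewise for $t\ge1-d/n$. Take $x=d^{1/4}$ and sum over a geometric sequence of $d$. Outside a negligible event, the approximation error is $o(\sqrt{t(1-t)})$ uniformly on $\mathcal C$.

A Brownian bridge divided by $\sqrt{t(1-t)}$ is a copy of $Z^0$ in the time $\log((1-t)/t)$. Let $\Lambda(t)=(\ell+(\log kt)_+)^{2/3}$ for $t<1/2$ and $\Lambda(t)=\ell^{2/3}$ otherwise. A union bound over unit time intervals shows that the event
\[
\mathcal G=\big\{\sqrt n|U_j(t)-t|\le\Lambda(t)\sqrt{t(1-t)}\text{ for all }t\in\mathcal C,\ j=1,2\big\}
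\]
has a negligible complement. On $\mathcal G$, the ratios $U_j(t)/t$ and $(1-U_j(t))/(1-t)$ tend to one uniformly on $\mathcal C$. By the uniform convergence theorem, $|\hat Q_j|\le2|Q|$ on $\mathcal C$, $|\hat\mu_j|\ge c$, and $\hat Q_1-\hat Q_2=(1+o(1))\,q\,(U_1-U_2)$ on $\mathcal C$. Put
\[
\zeta=D/\omega,\qquad z(t)=\frac{\mathcal B_1(t)-\mathcal B_2(t)}{\sqrt{2t(1-t)}} .
\]
Then $|\zeta|\le2\Lambda$ on $\mathcal C$ whenever $\mathcal G$ holds. Outside a negligible event,
\begin{equation}\label{eq.couple}
|\zeta-z|\le\eta(1+|z|)\quad\text{on }\mathcal C
\end{equation}
for a deterministic $\eta\to0$. We may enlarge $\eta$, and we take $\eta\ge1/\ell$.

A \emph{window} is an interval $(\tau',\tau]\subset\mathcal C$ with $\tau\to0$. We parametrize it by $x=\log((1-t)/t)-\log((1-\tau)/\tau)\in[0,T]$, lowering $\tau$ by a bounded factor to make $T$ an integer. In this coordinate $z$ is an OU process $Z$. For the point $\sigma$ with coordinate $x$, define
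\[
\cK f(x)=J[\omega f1_{(\tau',\tau]}](\sigma)/v(\sigma).
\]
If $t$ has coordinate $y$, the kernel is $K_T(x,y)=\psi_k(t/\sigma)\,t(1-t)\omega(t)/v(\sigma)$. It converges to $K(y-x)$ uniformly for bounded $y-x$, where $K$ has order $k$ or $\infty$. By Potter's bounds it is at most $Ce^{-3b|x-y|/4}$. Hence \eqref{eq.kernel} holds.

\medskip\noindent\emph{Step 3: Extreme ranks.} Let $\mathcal M$ be the $\sigma$-field generated by the central order statistics. It contains $\mathcal G$. Given $\mathcal M$, the four groups of extreme observations are independent. The lowest $ns_0$ uniforms in sample $j$ are distributed as an ordered iid sample from the uniform law on $(0,u_j)$, where $u_j=U_j(s_0+1/n)$. Let
\[
R_0=\sqrt n\sum_{j=1}^2\int_0^{s_0}|\hat Q_j-Q|,\qquad R_1=\sqrt n\sum_{j=1}^2\int_{1-s_1}^1|\hat Q_j-Q| .
\]
If $n\Gamma(y)$ counts those lowest uniforms that are at most $y$, then
\[
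\int_0^{s_0}|\hat Q_j-Q|=\int_0^1|\Gamma(y)-\min\{y,s_0\}|\,q(y)\dd y .
\]
On $\mathcal G$, the integrand vanishes for $y>2s_0$. For $y\le2s_0$, the binomial mean and variance bound the conditional $L^2$ norm of $\Gamma(y)-\min\{y,s_0\}$ by
\[
\sqrt{s_0y/(nu_j)}+y\,|s_0/u_j-1|\le C\ell^{2/3}\sqrt{y/n}.
\]
By Minkowski's inequality, and by the same argument at end $1$, we have on $\mathcal G$
\begin{equation}\label{eq.R}
E[R_0^2\mid\mathcal M]^{1/2}\le C\ell^{2/3}v(s_0)=v_*a_0^{b_0}e^{o(\ell)},\qquad
E[R_1^2\mid\mathcal M]^{1/2}\le C\ell^{2/3}\!\int_{1-s_1}^1\!\omega=a_1^{b_1}e^{o(\ell)} .
\end{equation}

\medskip\noindent\emph{Step 4: Upper bound.} By Chebyshev's inequality, $\PP(\rho>2)=O(1/n)$. Since $\theta_i\le1/2$ and $N_i\le n$, we may discard this event. We also work on $\mathcal G$.

Let $x_i$ be the smallest members of $\{a_ie^j:j=0,1,\ldots\}$ such that $R_0\le v_*x_0^{b_0}$ and $R_1\le v(1)x_1^{b_1}$. By \eqref{eq.R} and conditional independence, a given pair $(x_0,x_1)$ has conditional probability at most
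\begin{equation}\label{eq.layer}
e^{o(\ell)}(a_0/x_0)^{2b_0}(a_1/x_1)^{2b_1}.
\end{equation}
Pairs with $\max_ix_i>e^{C\ell}$ can be discarded if $C$ is large. This leaves $O(\ell^2)$ pairs, so it suffices to treat an arbitrary sequence of them. Put $H=\max\{1,x_0^{b_0},x_1^{b_1}\}$.

We have $|\kappa|\le C\|D\|_1\le C(\ell+\log k)H$. On $\mathcal C$, $|D_\rho-D|\le2|\kappa Q|$. The integral of $|D_\rho+\kappa Q|$ over the extreme ranks at end $i$ is at most $2R_i$. Also $\psi_k(t/\sigma)\le C\sigma v(\sigma)$ for $t\ge1/2$. Thus \eqref{eq.rv} gives, for $\sigma\le1/k$,
\begin{equation}\label{eq.error}
|JD_\rho(\sigma)-J[D1_{\mathcal C}](\sigma)|\le2R_0+C\ell H(k\sigma)^{2/5}v(\sigma).
\end{equation}
Since $|J[D1_{\mathcal C}](\sigma)|\le C\ell v(\sigma)$, it follows that $\|g\|_1\le C\ell Hv_*/k$.

At each active end, consider the window $(\tau',\tau]$ with
\[
k\tau'=N_i^{2\delta}x_iH,\qquad k\tau=e^{-\delta\ell}H^{-5/2}.
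\]
We use it only if $\tau/\tau'\ge e^{\delta\ell}$. In that case, we claim that $\hat c_m\le\eps$ implies
\begin{equation}\label{eq.soft}
\int_0^T(\cK\zeta)_-\le C\ell^{2/3}.
\end{equation}
First, substituting $p=k\sigma$ and using $\eps^{1/(k+b)}\le1/N$ and $k\tau'\ge N^{\delta-1}H$,
\[
\int_{\tau'}^{\tau}\frac{(JD_\rho(\sigma))_-}{v(\sigma)}\frac{\mathrm{d}\sigma}{\sigma}
\le\frac{\eps\|g\|_1}{(k\tau')^kv(\tau')}\le\frac{\eps He^{o(\ell)}}{(k\tau')^{k+b}}=o(1).
\]
Second, divide the right side of \eqref{eq.error} by $v(\sigma)$ and integrate against $\mathrm{d}\sigma/\sigma$. The result is at most $CR_0/v(\tau')+C\ell H(k\tau)^{2/5}=o(1)$. Third, $\Lambda(t)\le C\ell^{2/3}t/\tau$ for $t>\tau$. So the central ranks outside the window contribute at most $C\ell^{2/3}\{v(\tau')/v(\sigma)+\sigma/\tau\}$ to $|J[D1_{\mathcal C}](\sigma)|/v(\sigma)$, and this integrates to at most $C\ell^{2/3}$. As $|\mathrm{d}x|\le2\dd\sigma/\sigma$, the three bounds prove \eqref{eq.soft}.

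The event \eqref{eq.soft} belongs to $\mathcal M$. By \eqref{eq.couple}, it implies the event in Lemma \ref{lemma.gauss}(a) for some $\eta\to0$, with starting value $O(\ell^{2/3})$, outside a negligible event. If two windows are used, their Gaussian paths are independent given $z$ between them, by the Markov property. Combining the lemma with \eqref{eq.layer}, the pair $(x_0,x_1)$ contributes at most
\[
e^{C\delta\ell+o(\ell)}\prod_{i=0,1}(a_i/x_i)^{2b_i}\prod_{i\in\mathcal A}\min\{1,x_iH^{7/2}\}^{\theta_i}.
\]
Recall that $\theta_i\le\min\{1/2,b_i\}$ and $x_i\ge a_i$. If $H=1$, the two products together are at most $\prod_{\mathcal A}a_i^{\theta_i}$. If $H=x_j^{b_j}>1$, the factors for end $j$ are at most $a_j^{2b_j}H^{-2}$. Those for the other end $i$ are at most $a_i^{\theta_i}H^{7/4}$ if it is active, and at most one otherwise. The same bound follows. Since $a_i\le N_i^{-1+\delta}$, the upper bound is proved.

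\medskip\noindent\emph{Step 5: Construction for the lower bound.} At each active end, take the window $(s,\tau]$ with $\tau\asymp e^{-\delta\ell}/k$. Its length satisfies $c\ell\le T\le(1+\delta)\log N$. Let $\mathcal E\in\mathcal M$ be the event that $\mathcal G$ holds, that in each window
\begin{equation}\label{eq.hard}
\cK(\zeta-1/\ell)\ge2/\ell\text{ on }[0,T-1],\qquad\zeta\ge1/2\text{ on }[0,\sqrt T]\cup[T-\sqrt T,T],
\end{equation}
and that the following condition holds on the rest of $\mathcal C$.

\emph{Constant $k$.} We require $|\zeta-\chi|\le\eta_0$, where $\eta_0$ is a small constant. For inverse stochastic dominance, $\chi=4$ and $t_0=1$. For the Lorenz criteria, $\chi(t)=A(t_0-t)$. Here $t_0\in(0,1)$ is chosen so that $\int_0^1\chi\omega=0$, and $A$ is chosen so that $\chi(t_0/2)\ge4$ and $\chi((1+t_0)/2)\le-4$. Put $M=kt_0/2$.

\emph{Divergent $k$.} For a large constant $M$, we require $\zeta\ge2$ on $(\tau,M/k]$, together with $\int_\tau^{1-s_1}|D|\le C$ and $\int_\tau^{1-s_1}e^{-kt/4}|D(t)|\dd t\le Cv_*$.

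The constants $\eta_0$ and $M$ are fixed in Step 6, independently of $\delta$. By the Markov property, an OU process stays in a tube of fixed width around a bounded Lipschitz function for a time $L$ with probability at least $e^{-C(1+L)}$. We apply this with $L=O(\delta\ell)$ to the tube $|z-\chi|\le\eta_0/2$ in the first case, and to $|z-4|\le1$ on $[\tau,M/k]$ in the second. In the second case, the conditional mean of $|z(t)|$ is at most six for all $t\ge\tau$. By Markov's inequality and \eqref{eq.rv}, the two integral bounds then hold for $\omega(1+|z|)$ with conditional probability at least $1/2$, with $C$ independent of $M$. Given the path outside the windows, apply Lemma \ref{lemma.gauss}(b), with $2\eta$ in place of $\eta$, to each window. By \eqref{eq.couple},
\begin{equation}\label{eq.E}
\PP(\mathcal E)\ge e^{-C\delta\ell+o(\ell)}\prod_{i\in\mathcal A}N_i^{-\theta_i}.
\end{equation}

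We next restrict the extreme observations, conditionally on $\mathcal M$. At an inactive end, we require $R_1\le1/\ell$. At an active end where the first term in \eqref{eq.a} is the maximum, which we call a \emph{tolerance end}, we require $R\le\ell v(s)$. By \eqref{eq.R}, these events have conditional probability tending to one.

At any other active end, $ns\sim(n/k)^\delta\le e^{C\delta\ell}$. Write the extreme uniforms of sample $j$ as $u_jV^j_1<\cdots<u_jV^j_{ns}$. We require
\begin{equation}\label{eq.ballot}
V^1_r\ge V^2_r\text{ for all }r,\qquad V^2_1\ge n^{-3},\qquad R\le1/\ell .
\end{equation}
The first event has probability $1/(ns+1)$ by the ballot theorem. The other two fail with probabilities at most $n^{-2}$ and $(k/n)^{2b(1-\delta)}e^{o(\ell)}$, which are of smaller order when $\delta$ is small. Hence \eqref{eq.E} remains true, with a larger $C$, after all these restrictions are imposed.

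\medskip\noindent\emph{Step 6: The constructed event implies $\hat c_m\le\eps$.} The windows and the extreme ranks contribute $o(1)$ to $\|D\|_1$. For constant $k$, it follows that $|\kappa|\le C\eta_0$ and $\|D_\rho-\chi\omega\|_1\le C\eta_0$. For divergent $k$, it follows that $|\kappa|\le C$. By \eqref{eq.rv}, if $\eta_0$ is small, then in both cases $D_\rho\ge\omega(\zeta-1/\ell)$ in the window, $D_\rho\ge\omega$ on $(\tau,M/k]$, and $\int_\tau^1e^{-kt/4}|D_\rho(t)|\dd t\le Cv_*$. The last two facts give
\begin{equation}\label{eq.outer}
\int_\tau^1e^{-t/(2\sigma)}(D_\rho(t))_-\dd t\le Cv_*e^{-M/(4k\sigma)},\qquad\sigma\le1/k .
\end{equation}
The right side is $o(v(\sigma)/\ell)$ uniformly in $\sigma\le\tau$.

Let $\bar\sigma=t_0$ for Lorenz dominance, where the argument at end $1$ covers $p\ge t_0$. Let $\bar\sigma=1/k$ otherwise. Put $S(\sigma)=J[D_\rho1_{(s,1)}](\sigma)$. We show that
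\begin{equation}\label{eq.S}
S\ge0\text{ on }(0,3s],\qquad S\ge v/\ell\text{ on }[3s,\tau],\qquad S\ge cv\text{ on }[\tau,\bar\sigma].
\end{equation}
The middle bound follows from \eqref{eq.hard} and \eqref{eq.outer}. For $\sigma\le3s$, the properties of $\psi_k$ give
\[
S(\sigma)\ge\psi_k(2s/\sigma)\Big\{\int_s^{2s}D_\rho-C\int_{2s}^1e^{-t/(6s)}(D_\rho(t))_-\dd t\Big\}.
\]
The first integral is at least $cv(s)$. By \eqref{eq.hard}, $D_\rho\ge0$ on $(s,se^{\sqrt T}/2]$. So the second integral is $o(v(s))$ by \eqref{eq.rv} and \eqref{eq.outer}, and the first bound follows.

Now let $\tau\le\sigma\le\min\{1,2M\}/k$. Then $D_\rho\ge\omega/3$ on $[\sigma/4,\sigma/2]$. The negative part of $D_\rho$ in the window has integral at most $C\ell v(2\tau e^{-\sqrt T})=o(v(\tau))$. Hence
\[
S(\sigma)\ge cv(\sigma)-Cv_*e^{-M/(4k\sigma)}.
\]
For divergent $k$, this proves the third bound when $M$ is large. For constant $k$, it proves that bound for $\sigma\le\sigma_1$, where $\sigma_1>0$ does not depend on $\eta_0$. On $[\sigma_1,\bar\sigma]$, the function $J[\chi\omega]$ is continuous and positive, because $I^1[\chi\omega]>0$ on $(0,1)$, and on $(0,1]$ when $\chi=4$. Since $|S-J[\chi\omega]|\le C\eta_0$, a small $\eta_0$ completes the proof of \eqref{eq.S}.

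It remains to add the extreme ranks. Suppose first that \eqref{eq.ballot} was imposed. By \eqref{eq.hard}, $\log(u_1/u_2)\ge c(ns)^{-1/2}\ge cn^{-\delta/2}$. The elasticity $tq(t)/|Q(t)|$ is slowly varying, so it is at least $n^{-o(1)}$ on $[n^{-5},1/2]$. For $V\in[n^{-3},1]$, therefore,
\[
\big|\log\{Q(u_1V)/Q(u_2V)\}\big|\ge n^{-\delta/2-o(1)}>|\log\rho|,
\]
since $|\log\rho|=O(n^{-1/2})$. As $Q$ is increasing and has constant sign, $Q(u_1V^1_r)\ge Q(u_1V^2_r)\ge\rho Q(u_2V^2_r)$. Thus $D_\rho\ge0$ on $(0,s]$, and this end produces no violation.

At a tolerance end, $|JD_\rho-S|\le\int_0^s|D_\rho|\le C\ell v(s)$. By \eqref{eq.S}, $JD_\rho\ge-C\ell v(s)$ on $(0,\bar\sigma]$, and $JD_\rho\ge0$ on $[se^{\sqrt\ell},\bar\sigma]$. For either kind of end, the third bound in \eqref{eq.S} gives $\|g\|_1\ge cv_*/k$. Hence a tolerance end contributes to $\hat c_m$ at most
\[
C\ell\,\frac{v(s)}{v_*}\big(kse^{\sqrt\ell}\big)^k\le\big(ae^{o(\ell)}\big)^{k+b}\le\eps\big(N^{-\delta}e^{o(\ell)}\big)^{k+b}\le\eps/2 .
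\]
So $\hat c_m\le\eps$ on the constructed event. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.threshold}]
Sufficiency follows from Proposition \ref{prop.main} and $\theta_\infty>0$. For necessity, suppose that the probability tends to zero, and let $L\to\infty$ arbitrarily slowly. If $m/n$ is bounded away from zero along a subsequence, exact dominance of degree $\lfloor n/L\rfloor$ implies $\hat c_m=0$. If instead $m/n\to0$ and $\eps^{1/m}$ is bounded away from zero along a subsequence, then $L^{-m}\le\eps$. In both cases Proposition \ref{prop.main} gives $\PP(\hat c_m\le\eps)\ge L^{-C}$. This is a contradiction when $L$ grows slowly enough.

For the last claim, we use the weak convergence of the quantile process in $L^1[0,1]$. It holds for a positive continuous density with a finite moment of order above two; see Sun and Beare (2021). Together with Le Cam's third lemma, it shows that $D$ converges weakly in $L^1[0,1]$ to
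\begin{equation}\label{eq.weak}
q\mathcal B+d_h,\qquad d_h(t)=-2^{-1/2}q(t)\int_0^th(Q(u))\dd u,
\end{equation}
where $\mathcal B$ is a Brownian bridge. The drift $d_h$ is bounded and vanishes near both ends. The limit has full support in $L^1[0,1]$. The set of $f$ with $\inf_{p<1}(1-p)^{-1}\int_p^1I^1f>0$ is open and contains $f=1$. If $D$ lies in this set, downward inverse stochastic dominance holds at every degree $m\ge3$. The portmanteau theorem completes the proof.
\end{proof}

\subsection{Proofs for Section 2.3}

\begin{proof}[Proof of Proposition \ref{prop.boot}]
We keep the notation of Step 1 above, but do not assume $h=0$. The set $B_+$ has measure at most $\hat c_m\|G\|_1/\nu$. Hence $A_+\ge-\hat c_m\|G\|_1\|G^*\|_\infty/\nu$, while $A_-\le\|G^*\|_\infty$. The statistic \eqref{eq.boot} is therefore at least
\[
-\hat c_m\|G^*\|_\infty\big(1/\nu+1/\|G\|_1\big).
\]
Let $\hat F_j$ be the empirical distribution function of the incomes in sample $j$. The bootstrap mean of $\sqrt n\|\hat Q_j^*-\hat Q_j\|_1=\sqrt n\int|\hat F_j^*-\hat F_j|$ is at most $\int_0^\infty(1-\hat F_j)^{1/2}$. By Markov's inequality for a sample moment of order above two, this is at most $C$ with probability tending to one. On such an event, $\|G^*\|_\infty\le C/(k-1)!$ for all $k$, with bootstrap probability greater than $1-\alpha/2$. Also $\|G\|_1\ge c\|g\|_1/(k-1)!$. So, with probability tending to one,
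\begin{equation}\label{eq.upper}
\bar c_m\le C\hat c_m(1+1/\|g\|_1)\quad\text{and}\quad\bar c'_m\le C(1-\hat c_m)(1+1/\|g\|_1)\quad\text{for all }m .
\end{equation}
By \eqref{eq.weak}, reflected if necessary, $D_\rho$ converges weakly in $L^1[0,1]$ to a Gaussian element $D_\infty=q\mathcal B+d_h-\kappa_\infty Q$, where $\kappa_\infty$ is a Gaussian variable or zero.

(i) The Gaussian element $I^kD_\infty$ has infinite-dimensional support. For each $r$, it therefore has $r$ bounded linear functionals with a bounded joint density. It follows that $\limsup_n\PP(\|g\|_1\le x)=O(x^r)$ as $x\downarrow0$. For $\delta>0$ and small $\eps$, \eqref{eq.upper} gives
\[
\PP(\bar c_m\le\eps)\ge\PP(\hat c_m\le\eps^{1+2\delta})-\PP(\|g\|_1\le\eps^\delta)-o(1).
\]
Proposition \ref{prop.main} holds along every sequence, so the lower limit in $n$ of the first term is $\eps^{(1+2\delta)\gamma+o(1)}$. Take $r$ large, and then let $\delta\downarrow0$.

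(ii) As $k\to\infty$, $\sqrt k\,\mathcal B(\cdot/k)$ converges weakly to $W$ on compact sets. We claim that
\[
\Psi_k(p):=\frac{JD_\infty(p/k)}{v(1/k)}\quad\text{converges weakly in }C[1/2,1]\text{ to}\quad\Psi(p)=b\int_0^\infty e^{-y/p}y^{\xi-1}W(y)\dd y .
\]
For the part of the integral with $kt\in[1/L,L]$, this follows from the uniform convergence theorem. The remaining part of $q\mathcal B$ contributes an expected supremum of at most $C\{v(1/(Lk))/v(1/k)+1/L\}$, by \eqref{eq.rv}. The terms $d_h$ and $\kappa_\infty Q$ contribute $O_p(k^{-2/5})$, also by \eqref{eq.rv}. This proves the claim. The rescaled bridges at the scales $k,k^2,\ldots,k^r$ are asymptotically uncorrelated. Hence $\Psi_k,\Psi_{k^2},\ldots,\Psi_{k^r}$ converge jointly to independent copies of $\Psi$.

The process $\Psi$ is continuous, and $\Psi(1)$ is a nondegenerate centered Gaussian variable. So each of the disjoint events $\{\Psi>\beta\text{ on }[1-\beta,1]\}$ and $\{\Psi<-\beta\text{ on }[1-\beta,1]\}$ has probability tending to $1/2$ as $\beta\downarrow0$. Also $\PP(\|D_\infty\|_1<1/\beta)\to1$.

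Suppose that $\|D_\rho\|_1<1/\beta$ and that $JD_\rho(p/k)>\beta v(1/k)$ for all $p\in[1-\beta,1]$. For fixed $k$, this condition is open in $L^1[0,1]$. For large $k$, it implies
\[
\|g\|_1\ge\frac{\beta v(1/k)}{2k},\qquad\int_0^1g_-\le\frac{(1-\beta)^k}{k\beta}.
\]
Then \eqref{eq.upper} gives $\bar c_m\le C_\beta k^C(1-\beta)^k\le\eps$. The condition with the opposite sign gives $\bar c'_m\le\eps$. Let $n\to\infty$, using the portmanteau theorem, then $k\to\infty$, and then $\beta\downarrow0$. This proves the first assertion. Applied to $k,k^2,\ldots,k^r$ together, the same argument shows that both signs occur with limiting probability at least $1-2^{1-r}$. Letting $r\to\infty$ proves the second.
\end{proof}

\end{document}
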